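# Sample-Efficient Reinforcement Learning under Unobserved Stochastic Execution Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

When commands reach an actuator after random delays, some are overtaken and never executed, while others stay in force for several steps. Existing methods assume that the agent is told these delays, either at once or in hindsight. Without this information, it cannot tell which command caused a transition, and it faces a partially observable problem whose state space is exponential in the maximal delay. We prove that this problem is nevertheless learnable from polynomially many episodes. The result holds for every tabular Markov decision process (MDP) and every unknown law of independent delays. It needs no identifiability or observability assumption, does not depend on the maximal delay, and extends to large state spaces of bounded coverability. The learner explores by following a policy and then repeating a single command. The analysis rests on a new decoupling inequality for matrices supported on the paths of a forest, whose constant depends on the depth of the forest and not on its size. Independence cannot be dropped. If the hidden delays form a Markov chain, or depend on the command sent, then exponentially many episodes can be necessary, even for a known two-state MDP.

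## 1 Introduction

A controller that acts over a network does not decide when its commands take effect. They may arrive late, arrive out of order, or be lost. Valensi et al. (2024) model this as a *stochastic execution-delay MDP* (SED-MDP): each command receives an independent random delay, and the system executes the most recent command that has arrived. Their theory and their algorithm both assume that the agent sees every delay as it is drawn. They leave the removal of this assumption open.

Removing it creates two difficulties. The first is attribution. A transition can no longer be labeled with the action that produced it, so the kernel cannot be estimated by counting. The kernel need not even be identifiable. If the first command $a$ arrives immediately with probability $p$, and a default action $\bar a$ is used otherwise, then the first transition reveals only $pP(\cdot|s,a)+(1-p)P(\cdot|s,\bar a)$.

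The second is the queue of pending commands. With $A$ actions and delays up to $M$, it can take $A^M$ values. General results on partially observable learning pay for this number. A constant delay can be removed from the data by a time shift, but a random delay has no single correct shift.

We therefore ask: *can an agent that never observes its delays learn to act without paying for state augmentation?* For sample complexity, we show that the answer is yes. With $S$ states and horizon $H$, a number of episodes polynomial in $S,A,H$ and $1/\varepsilon$ suffices to predict the trajectory law of every history-dependent policy within total variation $\varepsilon$.

The proof exploits the rule that new commands overwrite old ones. Suppose that the agent starts repeating one command. The observed law is then an invertible linear transform of the law that the older commands alone would have produced. Under a correct model, inverting this transform gives the same answer whichever command is repeated. We show that these consistency tests control the error of a model. We then show that a model failing the tests on one policy fails them on many others, although the tests involve exponentially many trajectories.

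Our contributions are the following.

1. We define SED-MDPs with hidden delays and give an exact inversion formula for repeated commands (Theorem 4.1).
2. We prove a decoupling inequality for this model with no dependence on the length of the queue (Theorem 4.2).
3. We obtain a learner with polynomial sample complexity for all independent delay laws, for tabular MDPs and for classes of bounded coverability (Theorem 5.1 and Corollary 5.2).
4. We prove exponential lower bounds for Markov delays and for command-dependent delays (Theorems 6.1 and 6.2).

## 2 Related work

The classical treatment of delay appends the pending actions to the state (Katsikopoulos & Engelbrecht, 2003). For constant delay, Walsh et al. (2009) give a polynomial sample bound and show that planning is NP-hard, and Derman et al. (2021) act on a predicted future state. Chen et al. (2023b) and Lee & Jamieson (2026) prove regret bounds for randomly delayed observations, the latter with a matching lower bound. In all of these settings, every observed transition can be matched with the action that caused it.

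The overwriting rule that we study appears in Bouteiller et al. (2021) and Valensi et al. (2024). Wikman et al. (2026) allow delays that are unknown at decision time, but report them to the agent in hindsight, as Bouteiller et al. do. Here they are never reported. Pure packet loss without acknowledgement has been studied in linear control (Schenato et al., 2007) and underlies the sticky actions of Machado et al. (2018), but it involves no pending queue. We know of no earlier guarantee that is polynomial in the maximal delay when the delays stay hidden.

Partially observable problems can require exponentially many episodes (Krishnamurthy et al., 2016). Positive results assume that the hidden state is revealed in hindsight (Lee et al., 2023), or that the process has a well-conditioned predictive representation of low rank (Liu et al., 2023; Chen et al., 2023a). In our setting this rank can be $A^M$, already for a constant delay $M$ and an MDP that displays the executed action. Our telescoping argument is in the spirit of those operator analyses, but we need a replacement for their rank bound.

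The passage from a decoupling inequality to a learner is known. It goes back to the information ratio of Russo & Van Roy (2016) and the Estimation-to-Decisions (E2D) method of Foster et al. (2021). We use the all-policy model-estimation version, with tempered weights, due to Chen et al. (2022). Coverability is due to Xie et al. (2023). The new part of our upper bound is the decoupling inequality itself.

## 3 Preliminaries

An episodic MDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$, a horizon $H$, an initial law $\mu$, and kernels $P_h(\cdot|s,a)$ for $0\le h<H$. A *path* is $w=(s_0,\dots,s_H)$, and $w_{k:n}=(s_k,\dots,s_n)$. Functions of path segments are multiplied pointwise. For a signed measure $X$ on paths, $[X]_n$ is its marginal on $w_{0:n}$. We write $\|\cdot\|$ for the $\ell_1$ norm, and

$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|,\qquad \mathrm{Hel}^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

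The return is a function $R(w)\in[0,1]$. Rewards in $[0,1]$ with unknown means, possibly depending on the executed action, are covered by randomly rounding each reward to a bit and appending it to the next state. This doubles $S$.

Let $\kappa_h(s)$ be the largest probability of $s_h=s$ over all policies of the undelayed MDP. The state *coverability* is

$$\kappa(\mu,P)=\max_{h\le H}\sum_s\kappa_h(s)\in[1,S].$$

It is at most $r$ if every $P_h$, viewed as an $SA\times S$ matrix, has rank at most $r$. Indeed, every row is a combination, with coefficients in $[-1,1]$, of a basis of rows of maximal volume.

## 4 Hidden Execution-Delay MDP

A *model* is a triple $\theta=(\mu,P,\zeta)$, where each $\zeta_t$, $0\le t<H$, is a law on $\{0,\dots,H\}$. A default queue $\bar a\in\mathcal A^H$ is fixed. At time $t$ the agent sees $s_t$ and sends a command $a_t$. The command arrives at time

$$e_t=\min(t+z_t,H),\qquad z_t\sim\zeta_t .$$

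The delays are drawn afresh in each episode, independently of each other and of all other randomness. A command with $e_t=H$ is *lost*. Since any delay beyond the horizon is a loss, the maximal delay plays no role.

At step $h$ the system executes $u_h=a_{\tau_h}$, where $\tau_h=\max\{t:e_t\le h\}$ is the effective decision time. If no command has arrived, it executes $\bar a_h$. The next state is drawn from $P_h(\cdot|s_h,u_h)$. **The agent observes only the states.**

A deterministic policy $\pi$ sets $a_t=\pi_t(w_{0:t})$ and induces a path law $\mathbb P^\pi_\theta$. We measure model error by

$$d(\theta,\hat\theta)=\max_\pi \mathrm{TV}\big(\mathbb P^\pi_\theta,\mathbb P^\pi_{\hat\theta}\big).$$

Randomized history-dependent policies are mixtures of deterministic ones, so including them does not change $d$. From now on, policies are deterministic. For any return, a policy that is optimal in $\hat\theta$ is $2d(\theta,\hat\theta)$-optimal in $\theta$, among all policies that do not see the delays.

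### 4.1 Takeover time

The *takeover time* $T_t=\min_{j\ge t}e_j$ is the first time at which a command sent at or after $t$ arrives. We set $T_H=H$. It satisfies $T_t\ge t$ and is independent of $z_0,\dots,z_{t-1}$. Let

$$q_t(n)=\Pr(T_t=n),\qquad Q_t(n)=\Pr(T_t\ge n)=\prod_{j\ge t}\Pr(e_j\ge n).$$

We associate two path laws with a policy $\pi$ and a time $t\le H$.

- The *probe law* $O^\pi_{t,b}$ arises when the commands before $t$ follow $\pi$ and all remaining commands equal $b$.
- The *coasting law* $C^\pi_t$ arises when the commands before $t$ follow $\pi$ and all remaining commands are lost.

The agent can sample the first law, but in general not the second. Note that $O^\pi_{H,b}=C^\pi_H=\mathbb P^\pi_\theta$.

**Example.** Let $H=7$, with the following delays.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $z_t$ | 2 | 3 | 1 | 3 | 1 | 2 | 1 |
| $e_t$ | 2 | 4 | 3 | 6 | 5 | 7 | 7 |
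| $T_t$ | 2 | 3 | 3 | 5 | 5 | 7 | 7 |
| $u_t$ | $\bar a_0$ | $\bar a_1$ | $a_0$ | $a_2$ | $a_2$ | $a_4$ | $a_4$ |

If the agent repeats $b$ from time 3, the system coasts until time $T_3=5$ and executes $b$ from then on.

### 4.2 Process distribution

Let $P^b_{k:n}(w_{k:n})=\prod_{h=k}^{n-1}P_h(s_{h+1}|s_h,b)$. The *hold operator*

$$U^b_nX=[X]_n\,P^b_{n:H}$$

keeps a path up to time $n$ and redraws the rest under the action $b$. Put $U^b_{-1}=0$. A model has *full support* if all entries of $\mu,P,\zeta$ are positive. For such a model, define

$$D^b_t=\sum_{n=0}^H\frac{U^b_n-U^b_{n-1}}{Q_t(n)} .$$

The following theorem is proved in Appendix A.1.

**Theorem 4.1.** *For a model with full support, and all $\pi,t,b$,*

$$O^\pi_{t,b}=\sum_{n=t}^Hq_t(n)\,U^b_nC^\pi_t\qquad\text{and}\qquad D^b_t\,O^\pi_{t,b}=C^\pi_t .$$

In particular, $D^b_tO^\pi_{t,b}$ does not depend on $b$. This is the consistency test described in the introduction. A hat will mark objects computed in a second model $\hat\theta$. The information that the probes of $\pi$ carry about two models is

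$$\Delta_\pi(\theta,\hat\theta)=\frac1{HA}\sum_{t=0}^{H-1}\sum_{b\in\mathcal A}\mathrm{Hel}^2\big(O^\pi_{t,b},\hat O^\pi_{t,b}\big).$$

**Theorem 4.2 (Decoupling).** *Let $\theta$ be any model with coverability at most $\kappa$. Let $(\hat\theta,\pi)$ be a finitely supported random pair consisting of a model and a policy. Let $\pi'$ have the law of $\pi$ and be independent of the pair. Then*

$$\mathbb E\,\mathrm{TV}\big(\mathbb P^\pi_\theta,\mathbb P^\pi_{\hat\theta}\big)\le\Gamma\,\big(\mathbb E\,\Delta_{\pi'}(\theta,\hat\theta)\big)^{1/4},\qquad \Gamma=10A\kappa^{3/4}H^{7/2}.$$

The proof is in Appendices A.2–A.4. On the left, the policy may be tailored to expose the errors of $\hat\theta$. On the right, it is drawn without knowing $\hat\theta$. The theorem thus rules out a combination lock hidden in the queue, in which each wrong model is exposed only by its own command sequence.

## 5 Hidden-Delay E2D

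Let $\Theta$ be a finite class of at least two models, each of coverability at most $\kappa$. Given $\varepsilon\in(0,1)$, set

$$\Lambda=320\,\Gamma^4/\varepsilon^3,\qquad N=\lceil4\Lambda\log|\Theta|/\varepsilon\rceil .$$

**Algorithm description.** Let $\beta_1$ be uniform on $\Theta$. In episode $k=1,\dots,N$:

1. Choose a distribution $p_k$ over policies that minimizes
$$\max_{\theta\in\Theta}\ \mathbb E_{\hat\theta\sim\beta_k,\ \pi\sim p_k}\big[d(\theta,\hat\theta)-\Lambda\,\Delta_\pi(\theta,\hat\theta)\big].\tag{1}$$
2. Draw $\pi\sim p_k$, and draw $t<H$ and $b\in\mathcal A$ uniformly. Follow $\pi$ before time $t$, repeat $b$ afterwards, and observe the path $w$.
3. Set $\beta_{k+1}(\hat\theta)\propto\beta_k(\hat\theta)\,\hat O^\pi_{t,b}(w)^{1/2}$. If all weights vanish, keep $\beta_k$.

Finally, draw $k$ uniformly from $\{1,\dots,N\}$ and output $\theta_{\rm out}\sim\beta_k$.

**Sample complexity.** The next two statements are proved in Appendix B.

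**Theorem 5.1.** *The algorithm uses $N=O(\kappa^3A^4H^{14}\varepsilon^{-4}\log|\Theta|)$ episodes. For every true model $\theta^*$,*

$$\mathbb E\,d(\theta^*,\theta_{\rm out})\le\varepsilon+(N+1)\min_{\theta\in\Theta}d(\theta^*,\theta).$$

**Corollary 5.2.** *Let the delay laws be arbitrary and unknown. There is a learner that, with probability at least $1-\delta$, returns a model within distance $\varepsilon/2$ of the truth, and hence an $\varepsilon$-optimal policy for every return. For an arbitrary unknown tabular MDP, it uses*

$$\tilde O\big(S^3A^4H^{15}(S^2A+H)\,\varepsilon^{-4}\log(2/\delta)\big)$$

*episodes. For an MDP from a finite class $\mathcal P$ of coverability at most $\kappa$, it uses*

$$\tilde O\big(\kappa^3A^4H^{14}(\log|\mathcal P|+H^2)\,\varepsilon^{-4}\log(2/\delta)\big)$$

*episodes, regardless of the number of states.*

**Discounted SED-MDPs.** With rewards in $[0,1]$, truncating at $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ changes the normalized return $(1-\gamma)\sum_t\gamma^tr_t$ by at most $\varepsilon$. Given resets to $\mu$, the model of Valensi et al. (2024) with hidden delays is therefore learnable from $\mathrm{poly}(S,A,1/(1-\gamma),1/\varepsilon)$ episodes, uniformly in $M$ and $\zeta$.

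## 6 Lower bounds

Our delays are independent of each other and of the commands. Neither assumption can simply be removed. The following results are proved in Appendix C.

### 6.1 Markov delays

**Theorem 6.1.** *For every $n\ge1$ there are a known MDP with two states, two actions and horizon $11n+3$, and a family of $2^n$ time-inhomogeneous Markov delay processes on $\{0,\dots,18\}$, with the following properties. The optimal value is $1$ for each process. Any learner that does not see the delays, and whose output has expected value at least $3/4$ for each process, needs at least $2^{n-1}-1$ episodes.*

### 6.2 Command-dependent delays

**Theorem 6.2.** *The same holds for a known MDP with two states, three actions and horizon $n+2$, and a family of $2^n$ rules in which $z_t$ is a deterministic function of $(t,a_t)$.*

If the delays are observed, both families can be identified in $O(\log(n+1))$ episodes. The exponential cost is thus caused by hiding them.

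## 7 Discussion

For independent delays, observing the delay is unnecessary for polynomial sample complexity. For dependent delays, it can be worth an exponential factor.

Our guarantee is statistical. Step 1 of the algorithm is an exponentially large linear program, and exact planning is NP-hard even with a known constant delay (Walsh et al., 2009). We have not optimized the exponents, and we do not know whether $\varepsilon^{-4}$ can be improved to $\varepsilon^{-2}$. Our theorems also leave two models undecided: the particular random-walk delay used in the experiments of Valensi et al. (2024), and delays that depend on the state but not on the command.

# Appendix

## A Decoupling under hidden delays

We use standard properties of $\mathrm{Hel}^2$. It is at most $2$, it is jointly convex, it does not increase under marginalization, and $\|p-q\|\le2\,\mathrm{Hel}(p,q)$. For positive joint laws we also have

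$$\sum_xp(x)\,\mathrm{Hel}^2\big(p(\cdot|x),q(\cdot|x)\big)\le4\,\mathrm{Hel}^2(p,q).\tag{2}$$

This follows from the $\ell_2$ triangle inequality applied to

$$\sqrt{p(x)}\big(\sqrt{p(y|x)}-\sqrt{q(y|x)}\big)=\big(\sqrt{p(x,y)}-\sqrt{q(x,y)}\big)+\big(\sqrt{q(x)}-\sqrt{p(x)}\big)\sqrt{q(y|x)}.$$

Throughout this appendix all models have full support. This loses no generality in Theorem 4.2, because path laws and coverability are continuous in the model and the random pair has finite support.

### A.1 Proof of Theorem 4.1

Fix the delays. Before time $T_t$, no command sent at or after $t$ has arrived, so the probe and the coasting process evolve identically. From $T_t$ on, the most recent arrived command has index at least $t$, so the probe executes $b$. The conditional probe law is therefore $U^b_{T_t}$ applied to the conditional coasting law. The latter depends only on $z_0,\dots,z_{t-1}$, which are independent of $T_t$. Averaging gives the first identity.

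The definition of the hold operators gives $U^b_nU^b_k=U^b_{\min(n,k)}$ and $U^b_H=I$. Hence the operators $E^b_n=U^b_n-U^b_{n-1}$ satisfy $E^b_nE^b_k=\mathbf 1\{n=k\}E^b_n$ and $\sum_nE^b_n=I$. For any random $T\in\{0,\dots,H\}$,

$$\mathbb E\,U^b_T=\sum_n\Pr(T\ge n)\,E^b_n.\tag{3}$$

Thus $D^b_t=\sum_nE^b_n/Q_t(n)$ is the inverse of $\mathbb E\,U^b_{T_t}$, which gives the second identity. ∎

We need two further properties of this inverse.

**Lemma A.1.** *Fix $b$ and $t\le n\le H$. For $t\le k<n$, let*

$$K_k=Q_t(n)\Big(\frac1{Q_t(k+1)}-\frac1{Q_t(k)}\Big)P^b_{k:n}.$$

*(i) For every signed measure $X$,*

$$Q_t(n)[D^b_tX]_n=[X]_n-\sum_{k=t}^{n-1}[X]_kK_k,$$

*and this has norm at most $2\|X\|$.*

*(ii) For every $\pi$, the law $O=O^\pi_{t,b}$ satisfies $[O]_kK_k\le[O]_n$ pointwise.*

*Proof.* (i) We have $[E^b_kX]_n=0$ for $k>n$, and $Q_t(k)=1$ for $k\le t$. Summation by parts gives the formula. The scalar coefficients of the $K_k$ are nonnegative and sum to $1-Q_t(n)$, which gives the norm bound.

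(ii) Since $Q_t(n)\le Q_t(k+1)$, the scalar coefficient of $K_k$ is at most $\eta=q_t(k)/Q_t(k)\le1$. By Theorem 4.1,

$$\eta\,U^b_kO=\sum_{j<k}\eta\,q_t(j)\,U^b_jC^\pi_t+q_t(k)\,U^b_kC^\pi_t\le O .$$

Now take marginals at time $n$. ∎

### A.2 From consistency to accuracy

We apply the inverse computed in $\hat\theta$ to the probe laws of $\theta$. For $t\le n\le H$, define

$$Y^b_{t,n}=\hat Q_t(n)\,\big[\hat D^b_t\,O^\pi_{t,b}\big]_n .$$

If the two models agree, this does not depend on $b$. The next lemma bounds the model error by its dependence on $b$, together with an initial term.

**Lemma A.2.** *For any $\theta,\hat\theta,\pi$ and any actions $c_1,\dots,c_{H-1}$,*

$$\big\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\hat\theta}\big\|\le2(H+1)\sum_b\big\|O^\pi_{0,b}-\hat O^\pi_{0,b}\big\|+\sum_{t=1}^{H-1}\sum_{n=t}^H\sum_b\big\|Y^b_{t,n}-Y^{c_t}_{t,n}\big\|.$$

*Proof.* We omit the superscript $\pi$. Let $I^b_t$ be multiplication by $\mathbf 1\{\pi_t(w_{0:t})=b\}$. It commutes with every hold operator of index at least $t$. It therefore commutes with $\hat D^c_j$ for $j\ge t$ and any action $c$, since $\hat D^c_j$ is a linear combination of such operators. Define

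$$\hat L^b_t=\hat{\mathbb E}\,\hat U^b_{e_t},\qquad \hat L_t=\sum_bI^b_t\hat L^b_t,\qquad \hat F_t=\hat L_{H-1}\cdots\hat L_t,\qquad\hat F_H=I,$$

where $\hat{\mathbb E}$ averages over the delays of $\hat\theta$. The argument of Appendix A.1, applied to the single command $t$, gives $\hat C_{t+1}=\hat L_t\hat C_t$. Hence $\mathbb P^\pi_{\hat\theta}=\hat F_0\hat C_0$. By (3) and the product formula for $\hat Q_t$,

$$\hat L^b_t\hat D^b_t=\hat D^b_{t+1}.\tag{4}$$

We next show that every signed measure $X$ satisfies

$$\|\hat F_tX\|\le\sum_{n=t}^H\hat q_t(n)\,\|[X]_n\|\le\sum_{n=t}^H\hat Q_t(n)\,\|[X]_n\|.\tag{5}$$

By independence, $\hat F_t=\hat{\mathbb E}[G_{H-1}\cdots G_t]$, where $G_j=\sum_bI^b_j\hat U^b_{e_j}$. The operator $G_j$ keeps $w_{0:e_j}$ and redraws the rest of the path from a law depending only on $w_{0:e_j}$. Fix the delays and choose $j\ge t$ with $e_j=T_t$. The operators applied before $G_j$ preserve the marginal at $T_t$, so the output of $G_j$ has norm $\|[X]_{T_t}\|$. The remaining operators are $\ell_1$ contractions. Averaging proves (5).

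For $0\le t<H$, define the hybrid

$$X_t=\hat F_t\sum_bI^b_t\hat D^b_tO_{t,b}.$$

On histories where $\pi$ sends $b$ at time $t$, the probes $(t,b)$ and $(t+1,b)$ coincide. That is, $I^b_tO_{t,b}=I^b_tO_{t+1,b}$. Together with (4), this gives a second expression,

$$X_t=\hat F_{t+1}\sum_bI^b_t\hat D^b_{t+1}O_{t+1,b}.$$

In particular, $X_{H-1}=\mathbb P^\pi_\theta$. For $1\le t<H$, use the first expression for $X_t$ and the second for $X_{t-1}$. Since $\sum_b(I^b_t-I^b_{t-1})=0$, we obtain

$$X_t-X_{t-1}=\hat F_t\sum_b\big(I^b_t-I^b_{t-1}\big)\big(\hat D^b_tO_{t,b}-\hat D^{c_t}_tO_{t,c_t}\big).$$

Theorem 4.1 applied to $\hat\theta$ also gives

$$X_0-\mathbb P^\pi_{\hat\theta}=\hat F_0\sum_bI^b_0\hat D^b_0\big(O_{0,b}-\hat O_{0,b}\big).$$

Multiplication by a $[-1,1]$-valued function of $w_{0:t}$ does not increase $\|[\cdot]_n\|$ for $n\ge t$. Apply (5) to the last two displays, use Lemma A.1(i) on the second, and sum over $t$. ∎

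### A.3 A decoupling inequality on forests

Let $V$ be a finite rooted forest whose root-to-leaf paths have at most $\ell$ vertices. Let $\mathcal W$ be a finite set of rows, each assigned a root-to-leaf path $p(w)$. Fix weights $\sigma:V\to(0,\infty)$ of total mass at most $Z$.

Call a nonnegative matrix $\omega\in\mathbb R^{\mathcal W\times V}$ *admissible* if $\omega(w,v)=0$ whenever $v\notin p(w)$, and $\sum_w\omega(w,v)\le\sigma(v)$ for every $v$. With the convention $0/0=0$, put

$$m_\omega(w)=\sum_v\omega(w,v),\qquad\mathcal E_\omega(f)=\sum_w\frac{(\omega f)(w)^2}{m_\omega(w)} .$$

The next lemma takes the place of a rank bound. Its proof orthogonalizes from the leaves upward, as in sparse Gaussian elimination.

**Lemma A.3.** *Let $(\omega,\psi)$ be a finitely supported random pair, with $\omega$ admissible and $\psi\in[-1,1]^V$. Let $\omega'$ have the law of $\omega$ and be independent of $\psi$. Then*

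$$\mathbb E\|\omega\psi\|\le\sqrt{2\ell}\;Z^{3/4}\big(\mathbb E\,\mathcal E_{\omega'}(\psi)\big)^{1/4}.$$

*Proof.* Write $\bar{\mathcal E}=\mathbb E\,\mathcal E_{\omega'}(\psi)$. For $\lambda>0$, give $\mathbb R^V$ the deterministic Euclidean norm

$$|f|_\lambda^2=\mathbb E\,\mathcal E_\omega(f)+\lambda\sum_v\sigma(v)f(v)^2 .$$

Let $V_v$ consist of $v$ and its descendants. Choose a unit vector $f_v$ that is supported on $V_v$ and orthogonal to all vectors supported on $V_v\setminus\{v\}$.

If $u$ is a strict descendant of $v$, then $f_u\perp f_v$ by construction. If $u$ and $v$ are incomparable, then $V_u$ and $V_v$ are disjoint and no path $p(w)$ meets both, so again $f_u\perp f_v$. The vectors $f_v$ thus form an orthonormal basis. Writing $\psi=\sum_v\alpha_vf_v$, we get

$$\sum_v\mathbb E\,\alpha_v^2=\mathbb E\,|\psi|_\lambda^2\le\bar{\mathcal E}+\lambda Z .$$

We bound $x_v=\|\omega f_v\|$ in two ways. First, by admissibility and Cauchy–Schwarz,

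$$x_v\le\sum_{u\in V_v}\sigma(u)|f_v(u)|\le\sqrt{\sigma(V_v)/\lambda}.$$

Second, $\omega f_v$ vanishes on every row with $v\notin p(w)$. Let $\bar m_v=\mathbb E\sum_{w:\,v\in p(w)}m_\omega(w)$. Cauchy–Schwarz, over the rows and the randomness together, gives

$$\mathbb E\,x_v\le\sqrt{\bar m_v\,\mathbb E\,\mathcal E_\omega(f_v)}\le\sqrt{\bar m_v}.$$

Both $\sum_v\sigma(V_v)$ and $\sum_v\bar m_v$ are at most $\ell Z$. Multiplying the two bounds on $x_v$ therefore yields

$$\sum_v\mathbb E\,x_v^2\le\lambda^{-1/2}\sum_v\sqrt{\sigma(V_v)\,\bar m_v}\le\lambda^{-1/2}\ell Z .$$

Consequently,

$$\mathbb E\|\omega\psi\|\le\sum_v\mathbb E\big[|\alpha_v|\,x_v\big]\le\sqrt{(\bar{\mathcal E}+\lambda Z)\,\lambda^{-1/2}\ell Z}.$$

Take $\lambda=\bar{\mathcal E}/Z$, or let $\lambda\downarrow0$ if $\bar{\mathcal E}=0$. ∎

### A.4 Proof of Theorem 4.2

Let $\Delta_{t,b}=\mathbb E\,\mathrm{Hel}^2(O^{\pi'}_{t,b},\hat O^{\pi'}_{t,b})$. We first bound a single term of Lemma A.2.

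**Lemma A.4.** *For $1\le t<H$, $t\le n\le H$ and actions $b,c$,*

$$\mathbb E\big\|Y^b_{t,n}-Y^c_{t,n}\big\|\le16\,\kappa^{3/4}H^{3/2}\,(\Delta_{t,b}+\Delta_{t,c})^{1/4},$$

*where the left side is evaluated at the dependent pair $(\hat\theta,\pi)$.*

*Proof.* Fix $t,n$ and drop them from the notation. Everything defined for $b$ is defined in the same way for $c$. Sums over $k$ run over $t\le k<n$ unless indicated otherwise. Let $K^b_k$ be the kernels of Lemma A.1 computed in $\hat\theta$, so that

$$Y^b=[O^\pi_b]_n-\sum_k[O^\pi_b]_kK^b_k .$$

The probe and coasting processes of $\theta$ can be simulated by randomized policies of its undelayed MDP. Under either process, the probability of $s_k=s$ is therefore at most $\kappa_k(s)$.

*Step 1: dominate the random kernels by deterministic ones.* Put

$$\bar O=\mathbb E\,O^{\pi'}_b,\qquad\tilde O=\mathbb E\big[\hat O^{\pi'}_b\,\big|\,\hat\theta\big].$$

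By independence and convexity, $\mathbb E\,\mathrm{Hel}^2(\bar O,\tilde O)\le\Delta_b$. Let $\rho^b_k(w_{k:n})$ and $\tilde\rho^b_k(w_{k:n})$ be the conditional probabilities of $w_{k+1:n}$ given $s_k$, under $\bar O$ and $\tilde O$ respectively. The kernel $\rho^b_k$ is deterministic.

Apply Lemma A.1(ii) in $\hat\theta$, average over $\pi'$, and sum over $w_{0:k-1}$. This gives $K^b_k\le\tilde\rho^b_k$. Define

$$\check K^b_k=\min(K^b_k,2\rho^b_k),\qquad g_k(s)=\sum_{w_{k+1:n}}(K^b_k-\check K^b_k)(s,w_{k+1:n})\in[0,1].$$

For $x,y\ge0$ we have $x-2y\le2(\sqrt x-\sqrt y)^2$, because the difference is $(\sqrt x-2\sqrt y)^2$. Hence $g_k(s)\le2\,\mathrm{Hel}^2(\rho^b_k(s,\cdot),\tilde\rho^b_k(s,\cdot))$. Applying (2) in both directions gives

$$\mathbb E\sum_s\bar O(s_k=s)\,g_k(s)\le8\Delta_b,\qquad\mathbb E\sum_s\tilde O(s_k=s)\,g_k(s)\le8\Delta_b.\tag{6}$$

Let $\check Y^b$ be $Y^b$ with $\check K^b_k$ in place of $K^b_k$. We have $\mathbb E[O^\pi_b(s_k=s)^2]\le\kappa_k(s)\bar O(s_k=s)$ and $g_k^2\le g_k$. Two applications of Cauchy–Schwarz now give

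$$\begin{aligned}\mathbb E\|Y^b-\check Y^b\|&\le\sum_{k,s}\mathbb E\big[O^\pi_b(s_k=s)\,g_k(s)\big]\\&\le\sum_{k,s}\sqrt{\kappa_k(s)\,\bar O(s_k=s)\,\mathbb E\,g_k(s)}\ \le\ H\sqrt{8\kappa\Delta_b}.\end{aligned}\tag{7}$$

*Step 2: separate the policy from the model.* For $t\le j\le k\le n$, let $B^b_{j,k}=\Pr(\min(T_t,k)=j)\,P^b_{j:k}$, computed in the fixed model $\theta$. By Theorem 4.1,

$$[O^\pi_b]_k=\sum_{j=t}^k[C^\pi]_j\,B^b_{j,k}.$$

Define two functions of $w_{j:n}$:

$$\Psi^b_j=B^b_{j,n}-\sum_{k=j}^{n-1}B^b_{j,k}\check K^b_k,\qquad\nu^b_j=B^b_{j,n}+2\sum_{k=j}^{n-1}B^b_{j,k}\rho^b_k .$$

Then $\check Y^b=\sum_{j=t}^n[C^\pi]_j\Psi^b_j$ and $|\Psi^b_j|\le\nu^b_j$. The function $\nu^b_j$ is deterministic and positive. Its sum over $w_{j+1:n}$ does not depend on $s_j$, and these sums add up over $j$ to $1+2(n-t)\le2H$. Put $\nu_j=\nu^b_j+\nu^c_j$.

Consider the forest whose vertices are the segments $w_{j:n}$ with $t\le j\le n$, where the parent of $w_{j:n}$ is $w_{j+1:n}$ for $j<n$. The rows are the segments $w_{0:n}$, each assigned the path formed by its suffixes in the forest. These paths have $n-t+1\le H$ vertices. Define

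$$\omega(w_{0:n},w_{j:n})=[C^\pi]_j(w_{0:j})\,\nu_j(w_{j:n}),$$

$$\psi(w_{j:n})=\frac{(\Psi^b_j-\Psi^c_j)(w_{j:n})}{\nu_j(w_{j:n})},\qquad\sigma(w_{j:n})=\kappa_j(s_j)\,\nu_j(w_{j:n}).$$

Summing a column of $\omega$ over $w_{0:j-1}$ shows that $\omega$ is admissible. The total mass of $\sigma$ is at most $Z=4\kappa H$, and $|\psi|\le1$. The matrix $\omega$ depends only on $\pi$, and the vector $\psi$ depends only on $\hat\theta$. Moreover,

$$\omega\psi=\check Y^b-\check Y^c,\qquad m_\omega=m^b+m^c,\qquad\text{where }\ m^b=[O^\pi_b]_n+2\sum_k[O^\pi_b]_k\,\rho^b_k .$$

*Step 3: bound the decoupled energy.* In this step everything is evaluated at the independent pair $(\hat\theta,\pi')$.

For $m\ge0$, let $\phi(x,m)=x^2/(m+|x|)$. This function is positively homogeneous and increasing in $|x|$, and $\phi(x,0)=|x|$. By monotonicity and Cauchy–Schwarz, it is subadditive:

$$\phi\Big(\sum_ix_i,\sum_im_i\Big)\le\frac{(\sum_i|x_i|)^2}{\sum_i(m_i+|x_i|)}\le\sum_i\phi(x_i,m_i).$$

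For $p,q\ge0$ we also have $\phi(p-q,p)\le4(\sqrt p-\sqrt q)^2$, since $p+|p-q|\ge\max(p,q)$.

Let $\hat Y=\hat Q_t(n)[\hat C^{\pi'}_t]_n$, which does not depend on the repeated action. Write $O=O^{\pi'}_b$ and $\hat O=\hat O^{\pi'}_b$. By Theorem 4.1 and Lemma A.1(i), $\hat Y=[\hat O]_n-\sum_k[\hat O]_kK^b_k$. Therefore

$$\check Y^b-\hat Y=[O-\hat O]_n-\sum_k[O-\hat O]_k\,\check K^b_k+\sum_k[\hat O]_k\,(K^b_k-\check K^b_k).$$

Apply subadditivity, pairing the three kinds of terms with the masses $[O]_n$, $2[O]_k\rho^b_k$ and $0$. These masses add up to $m^b$. After summing over rows:

- the first term contributes at most $4\,\mathrm{Hel}^2(O,\hat O)$;
- each term of the second kind contributes at most $8\,\mathrm{Hel}^2(O,\hat O)$, by $\check K^b_k\le2\rho^b_k$ and homogeneity;
- each term of the third kind contributes $\sum_s\hat O(s_k=s)g_k(s)$, whose expectation is at most $8\Delta_b$ by (6).

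Hence

$$\mathbb E\sum_w\phi(\check Y^b-\hat Y,m^b)\le\big(4+16(n-t)\big)\Delta_b\le16H\Delta_b .$$

The same holds for $c$, with the same $\hat Y$. Since $|\omega'\psi|\le m_{\omega'}$ pointwise, $\mathcal E_{\omega'}(\psi)\le2\sum_w\phi(\omega'\psi,m_{\omega'})$. One more use of subadditivity gives

$$\mathbb E\,\mathcal E_{\omega'}(\psi)\le32H(\Delta_b+\Delta_c).$$

*Step 4: combine the bounds.* At the dependent pair, Lemma A.3 yields

$$\mathbb E\|\check Y^b-\check Y^c\|\le\sqrt{2H}\,(4\kappa H)^{3/4}\big(32H(\Delta_b+\Delta_c)\big)^{1/4}\le10\,\kappa^{3/4}H^{3/2}(\Delta_b+\Delta_c)^{1/4}.$$

By (7) and $\Delta_b+\Delta_c\le4$, the two truncation errors total at most

$$4H\sqrt{\kappa(\Delta_b+\Delta_c)}\le6H\sqrt\kappa\,(\Delta_b+\Delta_c)^{1/4}.$$

Adding these bounds, with $\kappa,H\ge1$, proves the lemma. ∎

To prove Theorem 4.2, choose $c_t$ to minimize $\Delta_{t,c}$ over $c$, and take expectations in Lemma A.2. Each term of the first sum, with its prefactor, is at most $4(H+1)\Delta_{0,b}^{1/2}\le10H\Delta_{0,b}^{1/4}$. By Lemma A.4, each term of the second sum is at most $20\kappa^{3/4}H^{3/2}\Delta_{t,b}^{1/4}$, and $n$ takes at most $H$ values. By concavity,

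$$\mathbb E\big\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\hat\theta}\big\|\le20\,\kappa^{3/4}H^{5/2}\sum_{t<H}\sum_b\Delta_{t,b}^{1/4}\le20A\kappa^{3/4}H^{7/2}\big(\mathbb E\,\Delta_{\pi'}(\theta,\hat\theta)\big)^{1/4}.$$

Dividing by two completes the proof. ∎

## B Algorithm

### B.1 Proof of Theorem 5.1

This is the E2D argument of Foster et al. (2021) and Chen et al. (2022), with Theorem 4.2 as input.

*The minimum of (1) is at most $\varepsilon/2$.* By the minimax theorem for finite games, it suffices to find a suitable $p$ against each distribution $\rho$ on $\Theta$. Draw $\theta_1\sim\rho$ and $\theta_0,\theta_2\sim\beta_k$ independently. Let $\pi$ be a policy attaining $d(\theta_1,\theta_2)$, chosen as a function of these two models, and let $p$ be its law. Draw $\pi'\sim p$ independently of everything else, and put $x=\mathbb E\,\Delta_{\pi'}(\theta_1,\theta_2)$.

Then $\mathbb E\,\Delta_{\pi'}(\theta_0,\theta_1)=x$. Since $\sqrt{\Delta_{\pi'}}$ satisfies the triangle inequality, $\mathbb E\,\Delta_{\pi'}(\theta_0,\theta_2)\le4x$. Condition on $\theta_0$ and apply Theorem 4.2 to the pairs $(\theta_1,\pi)$ and $(\theta_2,\pi)$. The triangle and Jensen inequalities give

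$$\mathbb E\,d(\theta_1,\theta_2)\le\Gamma x^{1/4}+\Gamma(4x)^{1/4}\le\tfrac52\Gamma x^{1/4}\le\tfrac\varepsilon2+\Lambda x .$$

The last step uses $y\le\varepsilon/2+8y^4/\varepsilon^3$ for $y\ge0$.

*Estimation.* Suppose first that $\theta^*\in\Theta$. Let $\ell_k(\theta)$ be the probability under $\theta$ of the path in episode $k$, given the chosen probe. Define

$$\Phi_k=\frac1{|\Theta|}\sum_{\theta\in\Theta}\prod_{j<k}\sqrt{\ell_j(\theta)/\ell_j(\theta^*)} .$$

Then $\Phi_1=1$ and $\Phi_{N+1}\ge1/|\Theta|$. Conditionally on the past, the mean of $\Phi_{k+1}/\Phi_k$ is $1-x_k/2$, where

$$x_k=\mathbb E_{\hat\theta\sim\beta_k,\ \pi\sim p_k}\,\Delta_\pi(\theta^*,\hat\theta).$$

Using $\log y\le y-1$ and summing over $k$ gives $\sum_k\mathbb E\,x_k\le2\log|\Theta|$. Taking $\theta=\theta^*$ in (1), we obtain

$$\mathbb E\,d(\theta^*,\theta_{\rm out})\le\frac\varepsilon2+\frac{2\Lambda\log|\Theta|}N\le\varepsilon .$$

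*General $\theta^*$.* Let $\theta^\circ\in\Theta$ be closest to $\theta^*$. Every probe is a policy, so the runs under $\theta^*$ and $\theta^\circ$ can be coupled to disagree with probability at most $Nd(\theta^*,\theta^\circ)$. Since $d\le1$, the triangle inequality gives the stated bound. ∎

### B.2 Proof of Corollary 5.2

In the tabular case, let $\Theta$ consist of the models whose probabilities are multiples of $1/m$. Then $\kappa\le S$ and

$$\log|\Theta|\le\big(S+S^2AH+H(H+1)\big)\log(m+1).$$

Every law on $r$ points is within total variation $r/m$ of such a grid law. Coupling the initial state, the delays and the transitions gives

$$\min_{\theta\in\Theta}d(\theta^*,\theta)\le(H+1)(S+H)/m .$$

For a class $\mathcal P$, we discretize only the delay laws. Then $\log|\Theta|\le\log|\mathcal P|+H(H+1)\log(m+1)$, and the distance is at most $H(H+1)/m$.

Run the algorithm with accuracy $\varepsilon/48$. Since $N$ grows only logarithmically in $m$, a polynomially large $m$ gives $\mathbb E\,d(\theta^*,\theta_{\rm out})\le\varepsilon/24$. By Markov's inequality, a run is within $\varepsilon/6$ of $\theta^*$ with probability at least $3/4$.

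Perform $O(\log(2/\delta))$ independent runs. With probability at least $1-\delta$, more than half are this accurate. On that event, some output is within $\varepsilon/3$ of more than half of the outputs, and any such output is within $\varepsilon/2$ of $\theta^*$. Selecting one requires no further episodes. ∎

## C Lower bounds

Both proofs compare a family of environments, indexed by $i$, with a reference environment $0$. Suppose that every policy $\pi$ has value at most $v_0$ in the reference environment, and that $\mathrm{TV}(\mathbb P^\pi_i,\mathbb P^\pi_0)$ is at most $\eta$ on average over $i$.

Condition on the learner's internal randomness, and treat its output as the policy $\pi_{N+1}$ of one extra episode. Coupling episode by episode bounds the total variation between the two interactions by

$$\sum_{k=1}^{N+1}\mathbb E_0\,\mathrm{TV}\big(\mathbb P^{\pi_k}_i,\mathbb P^{\pi_k}_0\big).$$

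The expected value of the output, averaged over $i$, is therefore at most

$$v_0+(N+1)\eta.\tag{8}$$

### C.1 Proof of Theorem 6.1

The construction stores a running parity in a hidden chain, an idea used for hidden Markov models by Mossel & Roch (2005).

**Delays.** Let $\chi_1,\chi_2:\{0,1,2,3\}\to\{\pm1\}$ be the two binary digits, written as signs. The index is $i=(i_0,\dots,i_{n-1})\in\{1,2\}^n$. Draw $J_0,\dots,J_{n-1}$ independently and uniformly from $\{0,1,2,3\}$, and put

$$\xi_k=\prod_{l\le k}\chi_{i_l}(J_l),\qquad x_k=J_k+2(1-\xi_k)\in\{0,\dots,7\},\qquad\xi=\xi_{n-1}.$$

Block $k$ consists of the times $11k,\dots,11k+10$. The command sent at time $11k+J_k$ has delay $x_k$, and the other commands of the block have delay $11+x_k$. The last three commands, sent at times $t_0=11n$, $t_0+1$ and $t_0+2$, all have delay $0$ if $\xi=1$ and delay $1$ otherwise.

Within block $k$, the value $z_t\bmod11=x_k$ determines $(J_k,\xi_k)$. Hence $(z_t)$ is a Markov chain on $\{0,\dots,18\}$.

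**MDP.** States and actions are $\pm1$, and $s_0=1$. At the last step of each block, and at step $t_0+1$, the next state equals the executed action. The final state is $1$ exactly when $s_{t_0+2}=1$ and $u_{t_0+2}=-1$. At every other step the next state is $1$. The return is $\mathbf 1\{s_H=1\}$.

**Values.** At time $11k+10$, the only command of block $k$ that has arrived is the one sent at $11k+J_k$. The agent thus observes $y_k=f_k(J_k)$, where the function $f_k(j)=a_{11k+j}$ is determined by $y_0,\dots,y_{k-1}$.

The last two executed actions are $(a_{t_0+1},a_{t_0+2})$ if $\xi=1$, and $(a_{t_0},a_{t_0+1})$ otherwise. A positive return therefore requires $a_{t_0+1}=\xi$, and the commands $(1,\xi,-1)$ achieve it. An agent that knows $i$ chooses $f_k=\chi_{i_k}$ and computes $\xi=\prod_ky_k$, so the optimal value is $1$.

In the reference environment, the sign $\xi$ governing the last three delays is uniform and independent of the blocks. The command $a_{t_0+1}$ depends only on $y=(y_k)$, so we may take $v_0=1/2$.

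**Information.** For a fixed policy, the path is the same function of $(y,\xi)$ in every environment. Write $\langle f,\chi\rangle=\mathbb E[f(J)\chi(J)]$. Expanding each indicator $\mathbf 1\{f_k(J_k)=y_k\}$ as $(1+y_kf_k(J_k))/2$, and the indicator for $\xi$ in the same way, gives

$$\mathbb P_i(y,\xi)-\mathbb P_0(y,\xi)=\frac\xi2\prod_k\frac{y_k\langle f_k,\chi_{i_k}\rangle}2 .$$

Every $\pm1$-valued function $f$ satisfies

$$|\langle f,\chi_1\rangle|+|\langle f,\chi_2\rangle|\le\max_\pm\mathbb E|\chi_1\pm\chi_2|=1 .$$

For each $y$, the average over $i$ of $\prod_k|\langle f_k,\chi_{i_k}\rangle|$ is thus at most $2^{-n}$. Summing over $(y,\xi)$ shows that we may take $\eta=2^{-n-1}$. By (8), an expected value of $3/4$ requires $N+1\ge2^{n-1}$. ∎

### C.2 Proof of Theorem 6.2

The actions are $0,1,-1$, the default action is $1$, and the states are *alive* and *dead*. The system starts alive. It survives a step $h\le n$ exactly when $u_h\ne0$, and it survives step $n+1$ exactly when $u_{n+1}=0$. Death is permanent, and the return is the indicator of being alive at the end.

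The index is $i\in\{\pm1\}^n$. The command sent at time $0$ arrives at time $n+1$, and the command sent at time $n+1$ is lost. For $1\le t\le n$:

- the command $0$ arrives immediately;
- the command $i_t$ is lost;
- the command $-i_t$ arrives at time $n+1$.

The return is $1$ exactly when $(a_0,a_1,\dots,a_n)=(0,i_1,\dots,i_n)$.

In the reference environment, both nonzero commands sent at times $1,\dots,n$ arrive at time $n+1$, so $v_0=0$. A fixed policy sees the same states up to time $n+1$ in every environment, and hence sends the same commands. Its path differs from the reference path for at most one index $i$, so we may take $\eta=2^{-n}$. By (8), an expected value of $3/4$ requires $N+1\ge\frac34\,2^n\ge2^{n-1}$. ∎
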